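# On Projective Plane Constraints and a Goldberg–Seymour Type Theorem for Hypergraphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective planes are the standard bad examples for hypergraph matching and hypergraph edge coloring. We show that they are the only obstruction above the ratio $k-1$. Fix $k\ge3$. Let $H$ have hyperedges of size at most $k$, possibly repeated, and maximum degree $\Delta$. Let $\Pi(H)$ be the largest number of its hyperedges that are lines of a single projective plane of order $k-1$. We prove the following:

- For every $\epsilon>0$ and $\Delta\ge\Delta_0(k,\epsilon)$, the chromatic index satisfies $\chi'(H)\le\max\{\Pi(H),(k-1+\epsilon)\Delta\}$. So it is exactly $\Pi(H)$ whenever it exceeds $(k-1+\epsilon)\Delta$. The constant $k-1$ is optimal if a plane of order $k-1$ exists. An asymptotic version lowers the constant in the recently proved Alon–Kim conjecture from $t-1+1/t$ to $t-1$, for every $t\ge3$ such that no plane of order $t-1$ exists.
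- One constraint per projective plane brings the weighted integrality gap of the standard matching LP down to at most $k-1$. Chan and Lau proved this for unweighted 3-uniform hypergraphs.
- Both results come from a local form of iterative rounding. Any solution of a bounded-degree packing LP with a 0/1 matrix can be replaced, with little loss in expectation, by a random near-extreme point whose distant coordinates are independent.

## 1 Introduction

An edge coloring of a hypergraph partitions its hyperedges into matchings, and the chromatic index $\chi'$ is the least number of matchings needed. For multigraphs there are two levels of understanding. Shannon's theorem [Sha49] gives the worst case, $\chi'\le3\Delta/2$. The Goldberg–Seymour conjecture, proved in [CJZ19], explains each instance: once $\chi'$ exceeds $\Delta+1$, it is determined by the odd set constraints of the matching polytope.

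For hypergraphs the first level was reached recently. Füredi, Kahn and Seymour [FKS93] bounded the fractional chromatic index of a $k$-uniform hypergraph by $(k-1+1/k)\Delta$. Qiao, Lu and Song [QLS26], settling a conjecture of Alon and Kim [AK97], obtained the same bound asymptotically for $\chi'$.

This paper concerns the second level. Our starting point is a result of Chan and Lau [CL12]. They added one constraint for each Fano plane to the standard linear program, and showed that the unweighted integrality gap for 3-uniform hypergraphs drops from $7/3$ to $2$. This suggests that projective planes play the role of odd sets. We show that they do for every $k\ge3$, first for weighted matchings and then for edge colorings of hypergraphs of large degree.

**1.1 Our Results.** A hypergraph has *rank* $k$ if each hyperedge has between $1$ and $k$ vertices. Repeated hyperedges are counted with multiplicity. Let $\Pi_t(H)$ be the maximum, over projective planes $P$ of order $t-1$ whose points are vertices of $H$, of the number of hyperedges containing a line of $P$. It is $0$ if there is no such plane. These hyperedges pairwise intersect, so $\chi'(H)\ge\Pi_t(H)$. Counting incidences gives $\Pi_t(H)\le(t-1+1/t)\Delta$. For rank $k$ we write $\Pi=\Pi_k$.

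THEOREM 1.1. *For every $k\ge3$ and $\epsilon>0$ there is $\Delta_0$ such that, for $\Delta\ge\Delta_0$, every hypergraph $H$ of rank $k$ and maximum degree at most $\Delta$ satisfies*
$$\chi'(H)\le\max\{\Pi(H),\ (k-1+\epsilon)\Delta\}.$$

The first term carries no error. Thus, for large $\Delta$ and $N\ge(k-1+\epsilon)\Delta$, an $N$-coloring exists unless $N+1$ hyperedges are lines of one plane. For fixed $k$ this can be tested in polynomial time. If a plane of order $k-1$ exists, no such description holds just below $(k-1)\Delta$, where minimal obstructions can be arbitrarily large (Proposition 5.3).

The fractional version has no error term and no degree assumption. Write $x(F)=\sum_{e\in F}x_e$, and let $\delta(v)$ be the set of hyperedges at $v$. For a weighted hypergraph without repeated hyperedges, the *plane LP* is
$$\begin{array}{lll}\text{maximize}&\sum_e w_ex_e\\ \text{subject to}&x(\delta(v))\le1&\forall\,v\in V\\ &x(P)\le k-1&\forall\text{ projective plane }P\subseteq E\text{ of order }k-1\\ &x_e\ge0&\forall\,e\in E.\end{array}$$
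For $k=3$ this is the Fano LP of [CL12]. A vector satisfying the first and third families of constraints is a *fractional matching*.

THEOREM 1.2. *For $k\ge3$, the plane LP has integrality gap at most $k-1$ on weighted hypergraphs of rank $k$, with equality if a plane of order $k-1$ exists. Every hypergraph $H$ of rank $k$ and maximum degree $\Delta$ has fractional chromatic index at most $\max\{\Pi(H),(k-1)\Delta\}$.*

A hypergraph is *$t$-simple* if any two hyperedges share at most $t$ vertices. The Alon–Kim bound, proved in [QLS26], is $\chi'\le(t-1+1/t+o(1))\Delta$ for $t$-simple $k$-uniform hypergraphs. We sharpen it as follows.

THEOREM 1.3. *For $3\le t\le k$ and $\epsilon>0$ there are $\alpha>0$ and $\Delta_0$ with the following property. If $H$ has rank $k$ and maximum degree at most $\Delta$, where $\Delta\ge\Delta_0$, and any $t+1$ vertices lie in at most $\alpha\Delta$ hyperedges, then*
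$$\chi'(H)\le\max\{\Pi_t(H),(t-1)\Delta\}+\epsilon\Delta.$$

Alon and Kim showed that their constant is optimal if a plane of order $t-1$ exists. Theorem 1.3 gives the converse. The constant drops to $t-1$ for $t=7$, and for the infinitely many other values given by the Bruck–Ryser theorem [BR49].

All three theorems rest on one rounding result. Measure distances between hyperedges in the line graph. A random vector indexed by $E$, or a random subset of $E$, is *$R$-local* if there are independent random seeds $(\omega_f)_{f\in E}$ such that each coordinate $e$ is a function of the seeds within distance $R$ of $e$. These functions may depend on the whole instance, so this is a statement about dependence and not a distributed algorithm.

THEOREM 1.4. *For $k\ge3$, integers $d,Q\ge2$ and $\tau,\epsilon>0$, there is $R$ with the following property. Let $G$ have rank $k$, maximum degree at most $d$ and no repeated hyperedges. Let $k-1+2\tau\le\rho\le k$, and let $x$ be a fractional matching with $x(P)\le\rho$ for every plane $P$ of order $k-1$. Then there are $R$-local random matchings $M_1,\dots,M_Q$ such that each hyperedge $e$ satisfies $\Pr[e\in M_j]\ge x_e/\rho-\epsilon$ for all but at most one $j$.*

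**1.2 Techniques.** Chan and Lau pass to an extreme point, whose support is sparse, and then delete hyperedges at vertices of low degree. Reinserting them in reverse order gives a random matching, as in iterated packing [PP16]. Both steps are global, whereas a coloring argument based on the local lemma needs bounded dependence.

To localize the first step, we maximize a Gaussian objective with soft constraints and a small quadratic regularizer. Gaussian projections [Rot17] and randomized iterated rounding [Ban19] are earlier, global, ways to sample points on small faces. We bound the dimension of the face by Gaussian integration by parts, as in the study of degrees of freedom in regression [MW00]. Locality comes from the exponential weights of Combes and Thomas [CT73].

To localize the second step, we construct a slowly varying height function whose levels can each be deleted in bounded time. This resembles the surfaces of Lipschitz percolation [DDG+10].

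Planes of weight above $k-1$ turn out to form trees, which can be contracted and later filled in exactly by Hall's theorem. Finally, we remove the degree bound by splitting hyperedges along pairs of large codegree, an idea related to [KK97], and applying the Pippenger–Spencer theorem [PS89].

**1.3 Related Work.** Füredi [Fur81] proved that the unweighted gap of the standard LP is at most $k-1+1/k$, and at most $k-1$ for $k\ge3$ when no plane is present. Weights were treated in [FKS93], and algorithms in [CL12]. Much stronger relaxations give approximation ratio $(1/4+o(1))k$ for a single matching [HM26], but their constraints do not follow from a bound on the degree.

Before [QLS26], Frederickson, Hao and Kelly [FHK26] gave partial results on the Alon–Kim conjecture, such as $\chi'\le2.6791\Delta$ for $k=3$ and large $\Delta$. We use neither result. Kahn conjectured that the chromatic index is asymptotic to its fractional version in bounded rank (see the survey [KKK+21]). For large $\Delta$, Theorem 1.1 shows that the two are equal when $\chi'>(k-1+\epsilon)\Delta$.

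## 2 Planes of Large Fractional Weight

Fix $k\ge3$ and put $q=k^2-k+1$. A *plane* is a projective plane of order $k-1$, viewed as a set of $q$ lines on $q$ points. We use the standard fact that a set of at most $k$ points meeting every line is itself a line. Unless stated otherwise, hypergraphs in Sections 2–4 have no repeated hyperedges.

Let $y$ be a fractional matching and $P$ a plane with $y(P)=k-1+\sigma$. For a point $v$ put $s_v=1-y(\delta(v)\cap P)$. Summing over all points gives $s(V(P))=1-k\sigma$. Summing over a line $\ell$ gives $k-s(\ell)=y(P)+(k-1)y_\ell$. Hence
$$y_\ell=\sigma+\frac{s(V(P)\setminus\ell)}{k-1}.\tag{2.1}$$

LEMMA 2.1. *Suppose $y(P)>k-1$. Let $X_i\subseteq V(P)$ be sets, each disjoint from some line, with weights $a_i\ge0$ such that $\sum_{i:v\in X_i}a_i\le s_v$ for all $v$. Let $\emptyset\ne B\subsetneq P$. Then the sets that meet every line of $P\setminus B$ have total weight less than $y(B)$.*

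*Proof.* Such a set $X_i$ is nonempty, and all lines that it misses are in $B$. It misses at least one line, and at least $q-k(k-2)=k+1$ lines if $|X_i|\le k-2$. In either case $\sum_{\ell\in B}|X_i\setminus\ell|\ge k-1$. The lemma follows, because (2.1) gives
$$y(B)>\frac1{k-1}\sum_ia_i\sum_{\ell\in B}|X_i\setminus\ell|.\qquad\square$$

**2.1 Bundles.** A *bundle* is a family of distinct planes $P_1,\dots,P_j$, each of weight greater than $k-1$, whose union is connected. We order it so that each $P_i$ with $i>1$ meets $U_{i-1}$, where $U_i=V(P_1)\cup\dots\cup V(P_i)$.

LEMMA 2.2. *Distinct planes of weight greater than $k-1$ share no line. In a bundle, each $P_i$ with $i>1$ meets $U_{i-1}$ in exactly one point. If $\mathcal L$ is the set of lines of the bundle and $y(P_i)=k-1+\sigma_i$, then*
$$0\le\sum_{v\in U_j}\big(1-y(\delta(v)\cap\mathcal L)\big)=1-k\sum_i\sigma_i.\tag{2.2}$$

*Proof.* Suppose $P\ne P'$ share a line. Apply Lemma 2.1 with $B=P\setminus P'$ to the sets $\ell\cap V(P)$ with weights $y_\ell$, for $\ell\in P'\setminus P$. None of them is a line of $P$, and each meets every line of $P\cap P'$. So $y(P'\setminus P)<y(P\setminus P')$. The reverse inequality holds by symmetry, a contradiction.

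The sum in (2.2) is nonnegative, and now equals $|U_j|-j(q-1)-k\sum_i\sigma_i$. So $|U_j|>j(q-1)$. Connectivity gives $|U_j|\le j(q-1)+1$, with equality only if each new plane shares exactly one point. $\square$

A vertex set $X$ is *harmless* for a bundle if there are pairwise disjoint lines, one from each of its planes, that all avoid $X$. Subsets of harmless sets are harmless.

LEMMA 2.3. *If $X\subseteq U_j$ has at most $k$ points and is not a line of the bundle, then $X$ is harmless.*

*Proof.* The case $j=1$ is the standard fact above. For $j>1$ let $z$ be the point where $P_j$ meets $U_{j-1}$. If $|X\cap U_{j-1}|\ge2$, then $X\cup\{z\}$ has at most $k-1$ points in $P_j$. Choose a line of $P_j$ avoiding them, and apply induction to $X\cap U_{j-1}$. Otherwise choose any line of $P_j$ avoiding $X$, and apply induction to $(X\cap U_{j-1})\cup\{z\}$, which has at most $2<k$ points. $\square$

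LEMMA 2.4. *Suppose every plane of a bundle has weight at most $\rho$. Let $X$ be a random harmless subset of $U_j$ with*
$$\rho\Pr[v\in X]+y(\delta(v)\cap\mathcal L)\le1\qquad\forall\,v\in U_j.\tag{2.3}$$
*Then $X$ can be coupled with a random matching in $\mathcal L$ that avoids $X$ and contains each line $\ell$ with probability $y_\ell/\rho$. If the probability space is uniform on $N$ points and every $Ny_\ell/\rho$ is an integer, no extra randomness is needed.*

*Proof.* We first choose the line of $P_j$, and then use induction. If $j=1$, let $X^*=X$. Otherwise let $z$ be as above. Let $X^*$ be $X\cap V(P_j)$, with $z$ added if $(X\cap U_{j-1})\cup\{z\}$ is not harmless for $P_1,\dots,P_{j-1}$.

The set $X^*$ misses a line of $P_j$. Indeed, take lines witnessing that $X$ is harmless. If $z$ was added, then one of the first $j-1$ of them contains $z$, so the last one does not.

Next, $\rho\Pr[v\in X^*]\le s_v$, where $s$ refers to $P_j$. For $v\ne z$ this follows from (2.3). Since $\{z\}$ is harmless, $z\in X^*$ implies $X\cap U_{j-1}\ne\emptyset$. Summing (2.3) over $U_{j-1}$ and using (2.2) for the smaller bundle gives the inequality at $z$.

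By Lemma 2.1, every nonempty $F\subseteq P_j$ satisfies
$$\Pr[X^*\text{ meets all lines of }F]\le y(P_j\setminus F)/\rho\le1-y(F)/\rho.$$
This is Hall's condition. So we can choose at most one line $\ell$ of $P_j$, avoiding $X^*$, with the required probabilities. The choice is integral in the uniform case. The set $(X\cup\ell)\cap U_{j-1}$, with $\ell=\emptyset$ if no line is chosen, is harmless for the smaller bundle and satisfies (2.3) for it. $\square$

**2.2 Vertices of Small Degree.** In this subsection hyperedges may be repeated. Let $y$ be a fractional matching in a hypergraph $F$ of rank $k$. Let $v$ have degree at most $k-1$, and let $e$ be a heaviest hyperedge at $v$. As in [CL12], the set $N[e]$ of hyperedges meeting $e$ satisfies
$$y(N[e])\le(k-1)y_e+(k-1)(1-y_e)=k-1.$$
Suppose $\rho\ge k-1$, and a random set contains each $f\in F-e$ with probability $y_f/\rho$. Then it avoids $N[e]$ with some probability $p\ge y_e/\rho$. In that event we add $e$ with probability $y_e/(\rho p)$, so that $e$ is present with probability $y_e/\rho$. We call this the *greedy step*.

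LEMMA 2.5. *Let $C$ be connected, of rank $k$ and maximum degree at most $k$, and not a plane. For every fractional matching $y$ and every $\rho\ge k-1$, some random matching has marginals $y/\rho$.*

*Proof.* We may assume that $\rho=k-1$ and that $y$ is an extreme point. If every nonempty subset of the support has a vertex of degree between $1$ and $k-1$, use greedy steps. Otherwise connectivity forces $C$ to be $k$-regular and $y$ to have full support.

Extremality gives $|C|\le|V(C)|$, while $k|V(C)|=\sum_e|e|\le k|C|$. So $C$ is $k$-uniform, all vertex constraints are tight, and the incidence matrix is square and nonsingular. Hence $y\equiv1/k$.

The line graph has maximum degree at most $k(k-1)$. If it were $K_q$, any two hyperedges would meet exactly once and $C$ would be a plane. So Brooks' theorem partitions $C$ into $k(k-1)$ matchings. Pick one uniformly. $\square$

## 3 Local Near-Extreme Points

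Consider a packing system $Ax\le b$, $x\ge0$, with columns indexed by $E$. Assume that $A$ is a 0/1 matrix with no zero column and at most $D$ ones in each row and column, and that $1\le b_i\le D$. Two columns are adjacent if they share a row, and locality refers to this graph.

Given $\gamma>0$, a feasible $y$ and $S\subseteq E$, consider the vectors $u$ supported on $S\cap\operatorname{supp}(y)$ such that $(Au)_i=0$ whenever $(Ay)_i\ge b_i-\gamma$. Let $\nu(y,S)$ be the dimension of this space. It is zero at an extreme point.

THEOREM 3.1. *For all $D$ and $\gamma>0$ there are $R$ and $m$ such that, for every feasible $x$, there is an $R$-local random vector $y$ with these properties:*

1. *$y$ is always feasible, and its entries are multiples of $1/m$.*
2. *$\mathbb E\,y_e\ge x_e-\gamma$ for every $e$.*
3. *$\mathbb E\,\nu(y,S)\le\gamma|S|$ for every fixed $S\subseteq E$.*

*Proof.* Put $\eta=\gamma/(4D)$. We then choose $\zeta=1/m$ small, $\Lambda$ large, $\kappa$ small and $r$ large, in this order, depending only on $D$ and $\gamma$. Let
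$$\psi(z)=\tfrac\eta2\|z\|^2+\tfrac\Lambda2\|(Az-b)_+\|^2.$$
Let $z(c)$ maximize $\langle c,z\rangle-\psi(z)$ over the box $[0,2D]^E$. The maximum value $\psi^*(c)$ is convex and differentiable in $c$, with gradient $z(c)$.

*The mean.* The point $x^0=(1-\zeta)x+\zeta D^{-1}\mathbf 1$ is feasible and lies in the interior of the box. Let $g$ be a standard Gaussian vector. The function $\mathbb E\,\psi^*(\theta+g)-\langle\theta,x^0\rangle$ is at least $\psi^*(\theta)-\langle\theta,x^0\rangle$, which tends to infinity with $\|\theta\|$. So it has a minimizer $\theta$, and $z=z(\theta+g)$ has mean $x^0$.

*Stability.* Let $u=z(c)-z(c')$. There is a diagonal matrix $W$ with entries in $[0,1]$ such that $(Az(c)-b)_+-(Az(c')-b)_+=WAu$. Put $B=\eta I+\Lambda A^TWA$. Optimality over a box holds coordinate by coordinate. Adding the conditions for $c$ and $c'$ gives
$$u_f(Bu)_f\le u_f(c-c')_f\qquad\forall\,f\in E.\tag{3.1}$$
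Summing yields $\eta\|u\|^2+\Lambda\|WAu\|^2\le\|u\|\,\|c-c'\|$. So $z$ is a $1/\eta$-Lipschitz function of $g$, and each violation $\xi_i=((Az)_i-b_i)_+$ is $(\eta\Lambda)^{-1/2}$-Lipschitz.

*Violations.* By the Gaussian Poincaré inequality, an $L$-Lipschitz function of $g$ has variance at most $L^2$. We have $(Az)_i-b_i\ge\xi_i-D\cdot\mathbf 1[\xi_i=0]$, and the left side has mean at most $0$. If $\mathbb E\xi_i>0$, Chebyshev's inequality gives
$$\mathbb E\xi_i\le D\Pr[\xi_i=0]\le\frac{D}{\eta\Lambda(\mathbb E\xi_i)^2}.$$
So $\mathbb E\xi_i\le\zeta^2$ when $\Lambda$ is large.

*Locality.* Fix $e$. Put $\lambda_f=\exp(-\kappa\min\{\operatorname{dist}(e,f),r\})$ and $w_f=\lambda_fu_f$. Suppose $c$ and $c'$ agree within distance $r$ of $e$. Multiplying (3.1) by $\lambda_f^2$ and summing gives
$$\sum_{f,f'}w_fB_{ff'}\frac{\lambda_f}{\lambda_{f'}}w_{f'}\le\exp(-\kappa r)\,\|w\|\,\|c-c'\|.$$
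The off-diagonal part of $B$ is symmetric, nonnegative and supported on adjacent pairs, with row sums at most $\Lambda D^2$. So the left side is at least $(\eta-(\exp(\kappa)-1)\Lambda D^2)\|w\|^2\ge\eta\|w\|^2/2$. Hence $|u_e|\le\|w\|\le2\exp(-\kappa r)\|c-c'\|/\eta$.

Let $\bar z_e$ be the conditional expectation of $z_e$ given the coordinates of $g$ within distance $r$ of $e$. The Poincaré inequality in the other coordinates gives $\mathbb E|z_e-\bar z_e|\le\zeta^2$ when $r$ is large.

*Dimension.* Let $F=\{e:0<z_e<2D\}$. Let $A'$ be the submatrix of $A$ on the violated rows and the columns in $F$. Let $\nu_0(S)$ be the dimension of the space of kernel vectors of $A'$ supported on $S\cap F$.

Fix the violated rows and the coordinates equal to $0$ and to $2D$. On the corresponding set of $g$, stationarity gives $z_F=Jg_F+\text{const}$, where $J=(\eta I+\Lambda A'^TA')^{-1}$. So almost everywhere $\partial z_e/\partial g_e$ is $J_{ee}$ for $e\in F$, and $0$ otherwise. The matrix $J$ is positive definite and acts as $1/\eta$ on the kernel of $A'$. Therefore $\sum_{e\in S\cap F}J_{ee}\ge\nu_0(S)/\eta$. Gaussian integration by parts gives
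$$\mathbb E\,\nu_0(S)\le\eta\sum_{e\in S}\mathbb E\,\frac{\partial z_e}{\partial g_e}=\eta\sum_{e\in S}\mathbb E[g_ez_e]\le2D\eta|S|=\frac\gamma2|S|.$$

*Cleaning up.* Let $\hat y_e$ be $(\bar z_e-2\zeta)_+$ rounded down to a multiple of $\zeta$. Obtain $y$ by setting to zero all variables in rows violated by $\hat y$. Then $y$ is $(r+1)$-local and satisfies property 1.

Call $e$ *typical* if every $f$ within distance 2 has $|z_f-\bar z_f|\le\zeta$ and lies only in rows with $\xi_i\le\zeta$. By Markov's inequality this fails with probability $O_D(\zeta)$.

Let $e$ be typical. Within distance 2 we have $z_f-4\zeta\le\hat y_f\le(z_f-\zeta)_+$. So $\hat y$ satisfies every row containing a column within distance 1, and $y=\hat y$ on those columns. In particular $\mathbb Ey_e\ge x_e-O_D(\zeta)$, which gives property 2.

Moreover, for typical $e$, the condition $y_e>0$ implies $e\in F$. Also, every row through $e$ violated by $z$ has $(Ay)_i\ge b_i-4D\zeta\ge b_i-\gamma$. So a vector counted by $\nu(y,S)$ that vanishes on the atypical columns is counted by $\nu_0(S)$. Hence $\mathbb E\,\nu(y,S)\le(\gamma/2+O_D(\zeta))|S|$, which gives property 3. $\square$

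## 4 Local Rounding

We now prove Theorem 1.4. Assume $\epsilon<1$ and put $\beta=\epsilon/2$. Let $r_0=\lceil1/\tau\rceil+1$. For $S\subseteq E$ let $S^+$ be the set of hyperedges within distance $r_0$ of $S$. Let $K=K(k,d,\tau)$ bound the size of a ball of radius $r_0$, so that $|S^+|\le K|S|$.

Apply Theorem 3.1 to the vertex constraints and the constraints $x(P)\le\rho$, with a parameter $\gamma\le\min\{\tau,\beta\}$ chosen below. Here $D$ depends only on $k$ and $d$, and two columns are adjacent exactly when the hyperedges intersect. Let $y$ be the resulting random vector.

**4.1 Contraction and Peeling.** Call a plane *heavy* if $y(P)\ge k-1+\tau$. The maximal bundles of heavy planes are vertex disjoint, and by (2.2) each has at most $1/(k\tau)$ planes.

Let $Y$ consist of the hyperedges in the support of $y$ that are not lines of heavy planes. Contract the vertex set of each maximal bundle to one *node*, and regard every other vertex as a node too. Degrees and components in $Y$ refer to nodes. By (2.2), $y$ is a fractional matching of $Y$. If $e$ meets a bundle, then $\{e\}^+$ contains every hyperedge meeting that bundle, including its lines.

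For every $F\subseteq Y\cap S$ we have
$$|F|-\#\{\text{nodes of }F\}\le\nu(y,S^+).\tag{4.1}$$
To see this, take the columns of $F$ together with the lines of all bundles that $F$ meets. By (2.1) these lines are in the support. Only vertex rows and heavy plane rows can be within $\gamma$ of tight. A bundle of $j$ planes contributes $jq$ columns and $j(q-1)+1+j=jq+1$ such rows. So it contributes one net equation, as does any other node.

Independently of $y$, *mark* each hyperedge independently with probability $\beta$. Call a component *small* if it has at most $L$ hyperedges and maximum degree at most $k$. For $F\subseteq Y$, obtain $\phi(F)$ by simultaneously deleting

- the marked hyperedges,
- the hyperedges containing a node of degree at most $k-1$ in $F$, and
- the small components of $F$.

This operator is monotone: $F\subseteq F'$ implies $\phi(F)\subseteq\phi(F')$.

LEMMA 4.1. *One can choose $L$, $T$ and $\gamma$, depending only on $k,d,\tau,\beta$, so that $\mathbb E|\phi^T(Y\cap S)|\le\beta|S|/(4K)$ for every fixed $S$.*

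*Proof.* Condition on $y$ and put $\nu=\nu(y,S^+)$. Starting from $F_0=Y\cap S$, apply only the second rule to obtain $F_1,F_2,\dots$. For any $T_0$ there is $i<T_0$ with $|F_i\setminus F_{i+1}|\le|S|/T_0$. Then $F_i$ has at most $k|S|/T_0$ nodes of degree between $1$ and $k-1$. By (4.1), $\sum_v(\deg v-k)\le k\nu$, where $v$ ranges over the nodes of $F_i$. So at most $k\nu+k^2|S|/T_0$ nodes have degree above $k$.

Each such node lies in the ball of radius $L$, taken in $F_i$, of at most $K^{L+1}$ hyperedges. Consider a hyperedge $e\in F_i$ whose ball contains no such node. Either its component is small, or the ball has more than $L$ hyperedges. In the second case one of them is marked with probability at least $1-(1-\beta)^L$. Deletion then spreads along a shortest path to $e$, since each deletion leaves a node of degree at most $k-1$ on the next hyperedge. So $e\notin\phi^{L+1}(F_i)$.

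Take $T=T_0+L+1$. By monotonicity,
$$\mathbb E|\phi^T(Y\cap S)|\le\Big((1-\beta)^L+K^{L+1}\big(kK\gamma+k^2/T_0\big)\Big)|S|.$$
Choose $L$ first, and then $T_0$ and $\gamma$. $\square$

**4.2 A Height Function.** Lemma 4.1 controls only the average hyperedge. The next lemma gives a guarantee for each one.

LEMMA 4.2. *There is a deterministic function $h:E\to\mathbb Z_{\ge0}$ such that $|h(e)-h(f)|\le1$ whenever $f\in\{e\}^+$, and the sets $S_i=\{e:h(e)\ge i\}$ satisfy*
$$\Pr\big[e\in\phi^T(Y\cap S_{h(e)})\big]\le\beta\qquad\forall\,e\in E.$$

*Proof.* Let $\Phi(S)$ be the set of $e\in S$ with $\Pr[e\in\phi^T(Y\cap S)]>\beta$. This map is monotone, and $|\Phi(S)|\le|S|/(4K)$ by Lemma 4.1. Start with $S_0=E$ and $S_i=\emptyset$ for $i\ge1$, and repeat the simultaneous updates
$$S_i\leftarrow\Phi(S_{i-1})\cup S_{i+1}^+\qquad(i\ge1).$$
By monotonicity the sets only grow. The bounds $|S_i|\le(2K)^{-i}|E|$ are preserved, because each of the two terms has at most half the allowed size. So the process stops, with finitely many nonempty sets.

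At the end, $S_{i+1}^+\subseteq S_i$ and $\Phi(S_i)\subseteq S_{i+1}$ for all $i\ge0$. Put $h(e)=\max\{i:e\in S_i\}$. The two inclusions give the two claims. $\square$

**4.3 The Rounding Procedure.** Fix $j\in\{1,\dots,Q\}$. Let $Y_j$ consist of the unmarked $e\in Y$ with $h(e)\not\equiv j\pmod Q$ and $e\notin\phi^T(Y\cap S_{h(e)})$.

We claim that $\phi^{QT}(Y_j)=\emptyset$. The heights in a component $F$ of $Y_j$ lie in some interval $[a,a+Q-2]$. If $\phi^{iT}(F)\subseteq S_{a+i}$, then $\phi^{(i+1)T}(F)\subseteq F\cap\phi^T(Y\cap S_{a+i})$, and this set has no hyperedge of height $a+i$. The claim follows by induction on $i$.

Fix a labeling of $E$ with $K$ labels in which distinct hyperedges within distance $r_0$ get different labels. Split each of the $QT$ rounds into at most $1+mK$ *stages*. The first stage deletes the small components. The others delete the remaining hyperedges of that round in decreasing order of $y_e$, with ties broken by label. In these later stages, hyperedges deleted together share no node. Each is a heaviest remaining hyperedge at a node of degree at most $k-1$.

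Condition on $y$ and the marks. We process the stages in reverse, selecting each $e\in Y_j$ with probability $y_e/\rho$. For a single hyperedge we use the greedy step in $Y$. A small component $C$ shares no node with anything processed before it, and there are three cases.

1. If $C$ is not a plane on its nodes, use Lemma 2.5.
2. If it is a plane and $y(C)\le\rho$, select at most one of its hyperedges.
3. Suppose it is a plane and $y(C)>\rho$. Then $C$ is not a plane of $G$, since $y$ is feasible. Each of its hyperedges has $k$ nodes, and so has exactly one vertex in each. Hence two of them use different vertices of their common node, and these two are disjoint in $G$. By (2.1), applied in $Y$, both have weight at least $y(C)-\rho$. Select this pair with probability $(y(C)-\rho)/\rho$, and otherwise select a single hyperedge so as to give the required marginals. The probabilities sum to one.

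The selected set is a matching of $G$. It meets each bundle within a single hyperedge of $Y$, or in at most two points. So it is harmless by Lemma 2.3. Condition (2.3) holds because $y$ is a fractional matching. We use Lemma 2.4 to add the lines of each bundle, and call the result $M_j$.

If $h(e)\not\equiv j$, then $\Pr[e\in M_j]\ge(\mathbb Ey_e-2\beta)/\rho\ge x_e/\rho-\epsilon$.

It remains to check locality. Give each hyperedge a fresh uniform coin. A small component or a bundle uses the coin of its first hyperedge in a fixed order. Since $h$ is deterministic, the bundles, the set $Y_j$ and the stages are determined by the values of $y$ and the marks within a bounded distance. By induction over the boundedly many stages, each decision is a function of these data and of the coins within a bounded distance. Indeed, the probability $p$ in a greedy step, and the law of $X$ in Lemma 2.4, are obtained by integrating earlier nearby decisions over the coins. They therefore depend only on nearby data. As $y$ is local, so is $M_j$. This proves Theorem 1.4.

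**4.4 Consequences.**

*Proof of Theorem 1.2.* Let $k-1\le\rho<k$, and let $x$ be a fractional matching with $x(P)\le\rho$ for all planes. Apply Theorem 1.4 with $\rho+2\tau$ and average over $j$. Let $Q\to\infty$ and $\tau,\epsilon\to0$. The matching polytope is closed and down-monotone, so it contains $x/\rho$.

Taking $\rho=k-1$ bounds the integrality gap. For the fractional chromatic index, let $x_e$ be the multiplicity of $e$ divided by $\Delta$, and take $\rho=\max\{k-1,\Pi(H)/\Delta\}$.

For tightness, delete from a plane one point and the lines through it. This *truncated plane* has $(k-1)^2$ pairwise intersecting hyperedges, and $x\equiv1/(k-1)$ is feasible. $\square$

For coloring we need a version that tolerates planes of weight above $\rho$ and does not neglect very light hyperedges. Call a plane *overfull* if $x(P)>\rho$. Call a hyperedge *ordinary* if it is not a line of an overfull plane.

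LEMMA 4.3. *For $k\ge3$, $d$, $\tau>0$ and $0<\epsilon<1$, there are $Q$, $R$ and $\xi\in(0,1)$ with the following property. Let $G$ have rank $d$ and maximum degree at most $d$. Let $x$ be a fractional matching that vanishes on hyperedges with more than $k$ vertices, and let $k-1+2\tau\le\rho\le k$. Then there are $R$-local random matchings $M_1,\dots,M_Q$ of ordinary hyperedges such that:*

1. *Each ordinary $e$ has $\Pr[e\in M_j]\ge(1-\epsilon)(x_e+\xi)/\rho$ for all but at most $\epsilon Q$ values of $j$.*
2. *If $G$ has rank $k$, then $\bigcup M_j$ is always harmless for every maximal bundle of overfull planes.*

*Proof.* Let $K=K(d,\tau)$ bound the balls of radius $r_0$ in $G$. Put $\xi=\epsilon/(2K)$, $\zeta=\xi/(4K)$ and $Q=\lceil K/\epsilon\rceil$. Overfull planes share no lines, so we can scale each down to weight exactly $\rho$. Apply Theorem 1.4, with error $\zeta$, to the hyperedges of size at most $k$.

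Say that a maximal bundle *fails* if one of its planes has no line in the resulting matching. Delete all hyperedges meeting a failed bundle, and all lines of overfull planes. The remaining matching $M'$ is harmless for every maximal bundle.

Fix an ordinary $e$, and exclude the at most $K$ indices that are exceptional for a hyperedge of $\{e\}^+$. The lines of a plane are mutually exclusive. So each plane in a bundle met by $e$ has no selected line with probability at most $q\zeta$. These planes have at most $K$ lines in total. Therefore $p=\Pr[e\in M']\ge x_e/\rho-2K\zeta=x_e/\rho-\xi/2$.

Let $Z$ contain each ordinary hyperedge independently with probability $\xi$. Output those $e\in M'\cup Z$ for which $\{e\}^+$ contains no other member of $Z$. This is a local matching, and it contains $e$ with probability at least
$$(1-K\xi)(1-\xi)(p+\xi)\ge(1-\epsilon)(x_e+\xi)/\rho.$$
A bundle met by an output member of $Z$ is met by no other output hyperedge. So Lemma 2.3 gives property 2. $\square$

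## 5 Edge Coloring

The *codegree* of two vertices is the number of hyperedges containing both. We use the following form of the Pippenger–Spencer theorem. Repeated hyperedges are allowed, as one sees by adding a private vertex to each hyperedge.

THEOREM 5.1. ([PS89, Kah96]) *For all $k$ and $\epsilon>0$ there is $\alpha^*>0$ such that, for large $D$, every hypergraph of rank $k$ with degrees at most $D$ and codegrees at most $\alpha^*D$ has chromatic index at most $(1+\epsilon)D$.*

**5.1 Removing the Degree Bound.** We apply the earlier sections with $t$ in place of $k$. When $t=k$, the words overfull and ordinary in $H$ refer to the fractional matching given by multiplicities divided by $\Delta$.

LEMMA 5.2. *Let $3\le t\le k$ and $\tau,\epsilon>0$. For small enough $\alpha$ and large enough $\Delta_0$, the following holds for every $H$ as in Theorem 1.3 and every $\rho$ with $t-1+2\tau\le\rho\le t$.*

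(a) *If $\Pi_t(H)\le\rho\Delta$, then $\chi'(H)\le(1+\epsilon)\rho\Delta$.*

(b) *If $t=k$, the ordinary hyperedges can be colored with at most $(1+\epsilon)\rho\Delta$ colors, so that the union of each color class is harmless for every maximal bundle of overfull planes.*

*Proof.* In case (a), call every hyperedge ordinary. We assume $\epsilon$ is small and prove the bounds with $O_k(\epsilon)$ in place of $\epsilon$. Put $I=\lceil k/\epsilon\rceil$.

*Scales.* We define graphs $\Gamma_1\subseteq\dots\subseteq\Gamma_{I+1}$ on $V(H)$, with degrees bounded in terms of $k,\tau,\epsilon$. The graph $\Gamma_1$ joins the pairs of codegree at least $\tau\Delta$.

Given $\Gamma_i$, the *$i$-pieces* of a hyperedge $e$ are the vertex sets of the components of $\Gamma_i[e]$. The distinct $i$-pieces form a hypergraph $G_i$. It has bounded degree, since pieces are connected in $\Gamma_i$. For a piece $C$ with $|C|\le t$, let $x_C\Delta$ be the number of hyperedges having $C$ as an $i$-piece. For larger pieces put $x_C=0$. Then $x$ is a fractional matching of $G_i$.

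In case (a) no plane of $G_i$ is overfull, because at most one piece of a hyperedge is a line of a given plane. In case (b) a piece of size $k$ is a whole hyperedge. Lines of overfull planes of $H$ have multiplicity at least $2\tau\Delta$ by (2.1), so they are pieces. Thus $G_i$ and $H$ have the same overfull planes. In both cases, pieces of ordinary hyperedges are ordinary.

Lemma 4.3 gives constants $Q_i,R_i,\xi_i$ and random matchings $M_{i,j}$ of $G_i$. Put $r_i=k(2R_i+1)$. Pieces at distance more than $r_i$ in $\Gamma_i$ depend on disjoint sets of seeds. Let $B_i$ bound the size of a ball of radius $r_i$ in $\Gamma_i$, and put $\pi_i=(\xi_i/(2k))^k$. Choose $\alpha_i>0$ with
$$\frac{4kB_i\alpha_i}{\pi_i^2\xi_i^2}\le\frac{\epsilon\pi_i}k,\qquad\frac{4\alpha_i}{\pi_i}\le\alpha^*.$$
Let $\Gamma_{i+1}$ join the pairs at distance at most $r_i$ in $\Gamma_i$, and the pairs of codegree at least $\alpha_i\Delta$. Its degree is at most $B_i+k/\alpha_i$. Finally put $\alpha=\min_i\xi_i/2$.

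Call an ordinary hyperedge *usable* for $(i,j)$ if its $i$-pieces equal its $(i+1)$-pieces, and each of them satisfies the bound in Lemma 4.3(1) for $j$. Vertices in different pieces of a usable hyperedge are at distance more than $r_i$ in $\Gamma_i$, and have codegree less than $\alpha_i\Delta$.

*Samples.* Choose a multiple $n$ of $I\prod_iQ_i$ with $\sqrt\Delta\le n\le2\sqrt\Delta$. Take independent samples $M^1,\dots,M^n$, of which $n/(IQ_i)$ are copies of $M_{i,j}$. The partition of a hyperedge into pieces coarsens at most $k-1$ times. So each ordinary hyperedge is usable for at least $(1-\epsilon)(1-k\epsilon)n$ samples.

Consider a sample $c$ of type $(i,j)$, and put $p_C=\Pr[C\in M^c]$. For usable $e$ define
$$w_c(e)=\prod_{C\text{ an }i\text{-piece of }e}\frac{\mathbf 1[C\in M^c]}{p_C},$$
and put $w_c(e)=0$ otherwise. The factors are independent. So for usable $e$ the mean is $1$, and $w_c(e)\le1/\pi_i$.

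For a piece $C$, let $Z_C$ be the sum of these products over the usable hyperedges with piece $C$, with the factor for $C$ omitted. Its mean is at most $(x_C+\xi_i/2)\Delta$. When $|C|>t$ this uses the choice of $\alpha$.

The terms for $f$ and $f'$ are independent unless $f'\setminus C$ contains one of the at most $kB_i$ vertices within distance $r_i$ of $f\setminus C$. Each such vertex lies in at most $\alpha_i\Delta$ of the sets $f'\setminus C$. Hence $\operatorname{Var}Z_C\le kB_i\alpha_i\Delta^2/\pi_i^2$.

Call $C$ *overloaded* if $Z_C>(x_C+\xi_i)\Delta$. By Chebyshev's inequality this has probability at most $\epsilon\pi_i/k$. Let $w'_c(e)=w_c(e)$ if no piece of $e$ is overloaded, and $w'_c(e)=0$ otherwise. Then $\mathbb Ew'_c(e)\ge1-\epsilon$ for usable $e$. For all pieces $C\ne C'$ we always have
$$\sum_{e\text{ has piece }C}w'_c(e)\le\frac{\rho\Delta}{1-\epsilon},\qquad\sum_{e\text{ has pieces }C,C'}w'_c(e)\le\frac{\alpha^*\Delta}4.\tag{5.1}$$

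By Hoeffding's inequality, an ordinary $e$ has $\sum_cw'_c(e)\ge(1-(k+3)\epsilon)n$, except with probability $\exp(-\Omega(\sqrt\Delta))$. This event depends only on seeds of pieces within a bounded distance of $e$ in $H$. So it shares seeds with only $\Delta^{O(1)}$ other such events. By the Lovász local lemma, we can fix the samples so that the inequality holds for every ordinary $e$.

*Coloring.* Assign each ordinary $e$ independently to a sample $c$, with probability proportional to $w'_c(e)$. Regard the hyperedges assigned to $c$ as sets of pieces. They form a hypergraph $H_c$ of rank $k$ on the vertex set $M^c$. By (5.1), its expected degrees are at most $(1+O_k(\epsilon))\rho\Delta/n$, and its expected codegrees are at most $\alpha^*\Delta/(2n)$.

Since $\Delta/n\ge\sqrt\Delta/2$, Chernoff bounds have failure probability $\exp(-\Omega(\sqrt\Delta))$. Each count involves at most $\Delta$ hyperedges, and each hyperedge affects at most $nk^2$ counts. The local lemma therefore gives an assignment in which every $H_c$ has degrees at most $(1+O_k(\epsilon))\rho\Delta/n$ and codegrees at most $\alpha^*\Delta/n$.

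Color each $H_c$ by Theorem 5.1, using disjoint palettes. Since $M^c$ is a matching, every color class is a matching of $H$. Its union lies in $\bigcup M^c$, so it is harmless in case (b). $\square$

**5.2 Proofs of the Coloring Theorems.** Assume $\epsilon<1$. We use Lemma 5.2 with $\tau=\epsilon/4$ and error $\epsilon/(2k)$.

*Proof of Theorem 1.3.* Apply part (a) with $\rho=\max\{\Pi_t(H)/\Delta,\ t-1+\epsilon/2\}$. $\square$

*Proof of Theorem 1.1.* Let $N=\max\{\Pi(H),\lfloor(k-1+\epsilon)\Delta\rfloor\}$. Part (b), with $\rho=k-1+\epsilon/2$, partitions the ordinary hyperedges into $N$ harmless color classes, some possibly empty.

Fix a maximal bundle of overfull planes. Let $X$ be the set of its points covered by a uniformly random class. Apply Lemma 2.4 with $N/\Delta$ in place of $\rho$, and with $y$ equal to the multiplicities divided by $\Delta$. Every plane has weight at most $N/\Delta$, and (2.3) is the degree bound. The number $Ny_\ell/(N/\Delta)$ is the multiplicity of $\ell$.

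So the integral case of the lemma adds each line to as many classes as it has copies, and the classes remain matchings. Different maximal bundles are vertex disjoint, so we can do this for all of them. $\square$

**5.3 Sharpness of the Threshold.** Call a hypergraph *$N$-critical* if it has no edge coloring with $N$ colors, but has one after any hyperedge is deleted.

PROPOSITION 5.3. *Let $k\ge3$, and suppose a plane of order $k-1$ exists. For large $m$ put $\Delta=(k-1)m+1$ and $N=(k-1)\Delta-(k-2)$. There are $N$-critical $k$-uniform hypergraphs of maximum degree at most $\Delta$ with arbitrarily many hyperedges.*

*Proof.* A plane with every line repeated $\lfloor\Delta/k\rfloor$ times has more than $N$ hyperedges, so it contains an $N$-critical hypergraph. We show how to enlarge any such hypergraph $H$.

Take $e=\{u_1,\dots,u_k\}\in H$. On new vertices add a truncated plane with every line repeated $m$ times. This adds $N-1$ pairwise intersecting hyperedges. Let $V_1,\dots,V_k$ be what remains of the deleted lines, and replace $e$ by the disjoint hyperedges $e_i=V_i\cup\{u_i\}$. Degrees stay at most $\Delta$.

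Each $e_i$ meets all $N-1$ added lines. So an $N$-coloring would give all the $e_i$ the same color, and hence would color $H$. Conversely, for any old hyperedge $f\ne e$, a coloring of $H-f$ extends in this way.

Now delete a new hyperedge, and start from a coloring of $H-e$. Any $k-1$ of the $u_i$ see at most $(k-1)(\Delta-1)=N-1$ colors. So the corresponding $e_i$ can share a color. This suffices if some $e_i$ was deleted. If a line was deleted, give the last $e_i$ any color missing at $u_i$. At least $N-2$ colors remain for the $N-2$ lines. So the new hypergraph is $N$-critical. $\square$

Once these examples have more than $N+1$ hyperedges, every intersecting subfamily has size at most $N$. They then satisfy $\chi'>N\ge\Pi$. So $k-1$ cannot be lowered in Theorem 1.1, even if $\Pi$ is replaced by the size of a largest intersecting subfamily.

## Concluding Remarks

For $k\ge3$ and large degree, the plane constraints determine the chromatic index above $(k-1+\epsilon)\Delta$. We have not proved that the term $\epsilon\Delta$ can be removed, and the value of $\Delta_0$ given by the proof is very large. Theorem 1.2 and Proposition 5.3 suggest asking whether $\chi'(H)\le\max\{\Pi(H),(k-1)\Delta\}$ for all $k\ge3$ and all $\Delta$. Theorem 3.1 uses nothing specific to matchings, and it may give local versions of other iterative rounding arguments.

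## References

[AK97] N. Alon, J.H. Kim: *On the Degree, Size, and Chromatic Index of a Uniform Hypergraph.* J. Combin. Theory Ser. A **77**, 1997.

[Ban19] N. Bansal: *On a Generalization of Iterated and Randomized Rounding.* STOC, 2019.

[BR49] R.H. Bruck, H.J. Ryser: *The Nonexistence of Certain Finite Projective Planes.* Canad. J. Math. **1**, 1949.

[CL12] Y.H. Chan, L.C. Lau: *On Linear and Semidefinite Programming Relaxations for Hypergraph Matching.* Math. Program. **135**, 2012. Preliminary version in SODA 2010.

[CJZ19] G. Chen, G. Jing, W. Zang: *Proof of the Goldberg–Seymour Conjecture on Edge-Colorings of Multigraphs.* arXiv:1901.10316.

[CT73] J.M. Combes, L. Thomas: *Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators.* Comm. Math. Phys. **34**, 1973.

[DDG+10] N. Dirr, P.W. Dondl, G.R. Grimmett, A.E. Holroyd, M. Scheutzow: *Lipschitz Percolation.* Electron. Commun. Probab. **15**, 2010.

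[FHK26] S. Frederickson, Y. Hao, T. Kelly: *Improved Bounds for the Chromatic Index of k-Uniform Hypergraphs.* arXiv:2607.03573.

[Fur81] Z. Füredi: *Maximum Degree and Fractional Matchings in Uniform Hypergraphs.* Combinatorica **1**, 1981.

[FKS93] Z. Füredi, J. Kahn, P. Seymour: *On the Fractional Matching Polytope of a Hypergraph.* Combinatorica **13**, 1993.

[HM26] M. Hajiaghayi, D. Mittal: *Settling the Approximability of k-Set Packing, k-Dimensional Matching, and k-Matroid Intersection.* arXiv:2612.07662.

[Kah96] J. Kahn: *Asymptotically Good List-Colorings.* J. Combin. Theory Ser. A **73**, 1996.

[KK97] J. Kahn, P.M. Kayll: *Fractional v. Integral Covers in Hypergraphs of Bounded Edge Size.* J. Combin. Theory Ser. A **78**, 1997.

[KKK+21] D.Y. Kang, T. Kelly, D. Kühn, A. Methuku, D. Osthus: *Graph and Hypergraph Colouring via Nibble Methods: A Survey.* arXiv:2106.13733.

[MW00] M. Meyer, M. Woodroofe: *On the Degrees of Freedom in Shape-Restricted Regression.* Ann. Statist. **28**, 2000.

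[PP16] O. Parekh, D. Pritchard: *Generalized Hypergraph Matching via Iterated Packing and Local Ratio.* arXiv:1604.00322.

[PS89] N. Pippenger, J. Spencer: *Asymptotic Behavior of the Chromatic Index for Hypergraphs.* J. Combin. Theory Ser. A **51**, 1989.

[QLS26] C. Qiao, Z. Lu, H. Song: *The Proof of the Alon–Kim Conjecture.* arXiv:2611.13698.

[Rot17] T. Rothvoss: *Constructive Discrepancy Minimization for Convex Sets.* SIAM J. Comput. **46**, 2017.

[Sha49] C.E. Shannon: *A Theorem on Coloring the Lines of a Network.* J. Math. Physics **28**, 1949.
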